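# Timeliness of Information for Tasks That Keep Their Size: A Mixed-Area Formula for Multi-Tier Computing

Claude

*Autonomous unpublished manuscript*

**Abstract**—A status update that is transmitted and then processed brings the same data to every stage, so its service times are proportional. Analyses of timeliness normally redraw the size at each stage. We remove this assumption for a line of any number of first-come-first-served stages with arbitrary speeds and unlimited buffers. We prove that the time needed to clear a sequence of tasks is the mixed area of two convex polygons, one determined by the speeds and the other by the sizes. One line is at least as fast as another on every input exactly when a translate of its polygon fits inside the other's. Under paced generation, where the pause after a task is proportional to its size, the waiting time splits on every sample path into waiting times of two-stage lines. Zero-wait is a special case. For i.i.d. exponential sizes and stable queues, this gives the average age in closed form and the Gauss–Markov estimation error as an explicit, geometrically convergent series. For exponential sizes and Poisson generation independent of them, we give a formula within a factor 2.5 of the average age, uniformly in the number of stages, the speeds and the load. Finally, for exponential sizes, provisioning for the latency of a single task comes within 6.4% of the best joint choice of resources and pacing rates.

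## I. Introduction

In a multi-tier computing network, a perception task crosses an access link, possibly several backhaul links, and a processor before it says anything about the monitored process. Its usefulness then depends on its age. Choosing generation rates, bandwidths and processor shares therefore requires knowing how the stages jointly determine that age.

Qin et al. [1] study this question through the timeliness of information (ToI), measured by the average age of information (AoI) [2] or by the error in estimating a Gauss–Markov process. In their system, a task of $D$ bits needs time $D/R$ on a link of rate $R$ and time $cD/f$ on a processor of frequency $f$, with $c$ cycles per bit. The only randomness in either time is $D$. Their formulas, however, treat the two times as independent. This is Kleinrock's independence assumption [3]. Without it a large task is slow everywhere, and product form is lost.

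In this paper, we analyze the system in which tasks keep their size. The dependence turns out to have a simple geometric structure, which gives exact results for any number of stages.

### A. Related Works

*1) AoI for Tandem Queues:* For two independent exponential stages, the average age is known under Poisson generation [1], [5] and under zero-wait [4]. Longer lines with independent service times are solved for preemptive servers in [6] and bounded for first-come-first-served (FCFS) servers in [5]. In [7], transmission and computation are coupled through their mean durations. None of these analyses lets a task carry its random size from stage to stage.

*2) Tandem Queues with Dependent Service Times:* Boxma [8] solved two stages of equal speed with Poisson input, and Pinedo and Wolff [9] compared this system with the independent one. Longer lines of equal speed are treated in [10], [11], and the $N\log N$ growth of their delay in [11], [12]. Conolly [13] and Cidon et al. [14] solved a single queue whose service time is proportional to the preceding interarrival time. That queue is our building block.

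Rules for replacing one line by an equivalent one are known for deterministic [15] and independent exponential [16] service. In scheduling, our model is the proportionate flow shop with unequal speeds [17]. We know of no earlier mixed-area formula for it, and of no published exact age for such lines with arbitrary length and speeds.

### B. Contributions

- For arbitrary sizes and generation times, we express all delivery times through mixed areas. We then determine exactly when one line is at least as fast as another on every input (Propositions 1 and 2).
- Under paced generation, we decompose the delay of any line into two-stage delays. For exponential sizes we obtain both forms of ToI exactly (Propositions 3–5).
- For exponential sizes and independent Poisson generation, we determine the ToI of every stable line within a universal factor (Proposition 6). In this case we prove bounds, not an exact formula.
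- For exponential sizes and paced generation, we show that resources and generation rates can be designed separately at a loss of at most 6.4% (Proposition 7).

Sec. II describes the system, and Sec. III develops the geometric framework. Secs. IV and V treat paced and independent Poisson generation. Sec. VI applies the results to provisioning, and Sec. VII concludes.

## II. System Architecture

A device sends tasks through a dedicated line of $N\ge2$ stages. Each stage is a link or a processor, serves in FCFS order, and has an unlimited buffer. Task $n$ has size $D_n\ge0$, is generated at time $g_n$, and needs time $a_kD_n$ at stage $k$, where $a_k>0$. We write

$$A_k=a_1+\dots+a_k,\quad A=A_N,\quad a_*=\max_k a_k,\quad S_j=D_1+\dots+D_j,$$

with $A_0=S_0=0$. The departure time of task $n$ from stage $k$ satisfies

$$d_{n,k}=\max(d_{n-1,k},d_{n,k-1})+a_kD_n,\qquad d_{n,0}=g_n,\quad d_{0,k}=-\infty .$$

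Unrolling this recursion gives the delivery time

$$d_n=d_{n,N}=\max_{i\le n}\big[g_i+G(D_i,\dots,D_n)\big],\tag{1}$$

where $G$ is the time needed to clear tasks that are all present at the start:

$$G(D_1,\dots,D_n)=\max_{1=j_0\le j_1\le\dots\le j_N=n}\ \sum_{k=1}^N a_k\,(S_{j_k}-S_{j_{k-1}-1}).\tag{2}$$

Let $T_n=d_n-g_n$ and $X_n=g_n-g_{n-1}$. In probabilistic statements, the sizes are i.i.d. with mean one and finite variance, so $\mu_k=1/a_k$ is the service rate. Sizes and generation times are independent of the monitored process. We consider two generation policies of rate $\lambda$.

- *Paced generation:* $X_{n+1}=xD_n$ with $x=1/\lambda$. It needs no feedback. The choice $x=a_1$ is zero-wait, and $x=A$ generates each task when the previous one is delivered. With exponential sizes, the generation times form a Poisson process of rate $\lambda$.
- *Independent Poisson generation:* the $X_n$ are i.i.d. exponential and independent of the sizes.

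## III. Timeliness of Information Framework

### A. Two Measures of Timeliness

The age $\Delta(t)$ is the time since the generation of the last delivered task. Its time average is the ToI. The process-related ToI is the time average of the Gauss–Markov estimation error $\sigma^2(1-e^{-\kappa\Delta(t)})$. Integrating between deliveries gives, in steady state [1], [2],

$$\bar\Delta=\lambda\Big(\mathbb E[X_nT_n]+\tfrac12\mathbb E[X_n^2]\Big),\qquad 
\bar V=\sigma^2-\frac{\sigma^2\lambda}{\kappa}\Big(\mathbb E e^{-\kappa T_n}-\mathbb E e^{-\kappa(X_n+T_n)}\Big).\tag{3}$$

### B. Delivery Times as Mixed Areas

For a finite nonnegative sequence $v$ with partial sums $V_k$ and total $V$, define

$$P(v)=\operatorname{conv}\{(0,0),\ (V_{k-1},V_k)\text{ for all }k,\ (V,V)\},\qquad u_v(q)=\max_k\,(V_k-qV_{k-1}).$$

The mixed area of two convex polygons is $\operatorname{MA}(P,P')=|P+P'|-|P|-|P'|$, where $|\cdot|$ is area and $+$ is Minkowski addition. It is symmetric, invariant under translation, and monotone under inclusion. If the clockwise edge vectors of $P$ are $(\alpha_l,\beta_l)$, then [18, Sec. 5.1]

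$$\operatorname{MA}(P,P')=\sum_l\max_{(\xi,\eta)\in P'}(\alpha_l\eta-\beta_l\xi).\tag{4}$$

The *envelope* of points with increasing abscissas is their least concave majorant. We describe each of its edges by a horizontal width $e_i$ and a slope $q_i$.

**Proposition 1.** *Let $(e_i,q_i)$ be the edges of the envelope of the points $Q_k=(A_{k-1},A_k)$, $1\le k\le N$. For every size sequence $D=(D_1,\dots,D_n)$,*

$$G(D)=a_NS_n+\sum_i e_i\,u_D(q_i)=\operatorname{MA}\big(P(a),P(D)\big).\tag{5}$$

*Proof:* The main step removes the ordering constraint in (2).

**Lemma 1.** *Let $(\xi_k,\eta_k)$, $1\le k\le N$, have strictly increasing abscissas and envelope edges $(e_i,q_i)$. Then*

$$\max_{1\le j_1\le\dots\le j_{N-1}\le n}\ \sum_{k=1}^{N-1}\big[(\xi_{k+1}-\xi_k)S_{j_k}-(\eta_{k+1}-\eta_k)S_{j_k-1}\big]=\sum_ie_i\,u_D(q_i).$$

The proof is in Appendix A. The sum in (2) can be rearranged as

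$$a_NS_n+\sum_{k=1}^{N-1}\big(a_kS_{j_k}-a_{k+1}S_{j_k-1}\big).\tag{6}$$

Since $Q_{k+1}-Q_k=(a_k,a_{k+1})$, Lemma 1 gives the first equality in (5).

The clockwise edges of $P(a)$ are $(0,a_1)$, the envelope edges $(e_i,e_iq_i)$, then $(a_N,0)$ and $(-A,-A)$. With $P'=P(D)$, they contribute $0$, $e_iu_D(q_i)$, $a_NS_n$ and $0$ to (4). This gives the second equality. ∎

For equal speeds, (5) is the classical formula $G=a_1S_n+(N-1)a_1\max_jD_j$. In general, (1) and (5) show that a line acts only through its polygon. No further reduction is possible.

**Proposition 2.** *For two lines $a$ and $a'$, possibly of different lengths, the following are equivalent:*

1. *$d_n\le d_n'$ for all $n$, all sizes and all generation times.*
2. *$P(a)+(h,h)\subseteq P(a')$ for some $h\ge0$.*

*In particular, two lines have the same delivery times on every input if and only if $P(a)=P(a')$.*

*Proof:* Statement 2 implies statement 1 by (1), (5) and the properties of mixed area.

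For the converse, fix $0<p<1<r$ and generate at time zero the tasks

$$D=(r^{-J},\dots,r^{-1},1,p,\dots,p^J).$$

The envelope of $P(D)$ has one edge of slope $r$ and one of slope $p$. As $J\to\infty$, their widths tend to $1/(r-1)$ and $1/(1-p)$, and the last size tends to zero. By the symmetry of mixed area, we may apply (5) with $a$ and $D$ exchanged. The last delivery time therefore tends to $u_a(r)/(r-1)+u_a(p)/(1-p)$. Statement 1 now yields

$$h:=\sup_{r>1}\frac{u_a(r)-u_{a'}(r)}{r-1}\ \le\ \inf_{0<p<1}\frac{u_{a'}(p)-u_a(p)}{1-p}.$$

Both functions $u$ are constant for large $r$, so $h\ge0$. By continuity, $u_a(q)+(1-q)h\le u_{a'}(q)$ for all $q\ge0$. This is statement 2, because

$$P(a')=\{(\xi,\eta):0\le\xi\le\eta,\ \ \eta-q\xi\le u_{a'}(q)\text{ for all }q\ge0\}.$$

Finally, polygons that contain translates of each other are translates. Both have their lowest point at the origin, so they coincide. ∎

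For example, the lines $(4,1,3,4)$, $(4,2,2,4)$ and $(4,4,4)$ have the same age process for every input. Under statement 2 and a common input, line $a$ has no larger age than $a'$ at any instant, so both measures in (3) are ordered.

## IV. Timeliness of Information under Paced Generation

Call $x$ *admissible* if $x\ge a_1$ and $x>a_k$ for all $k\ge2$. If $x\ge A$, no task waits, and the sums over edges in (8), (9) and (14) below are taken to be empty.

Now let $x<A$ be admissible. Raise the first point $Q_1$ from $(0,a_1)$ to $(0,x)$, and let $(e_i,q_i)_{i=1}^B$ be the edges of the resulting *paced envelope*, numbered from right to left. Then

$$0<q_1<\dots<q_B<1 .$$

Indeed, $Q_N$ is strictly the highest point, and $q_B=\max_{k\ge2}(A_k-x)/A_{k-1}$.

For $0<q<1$, define

$$Y_n(q)=qD_n+\big(Y_{n-1}(q)-D_n\big)^+,\qquad Y_0(q)=0.\tag{7}$$

This is the time spent at the second stage of the line $(1,q)$ under zero-wait.

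### A. Timeliness of Information Analysis

**Proposition 3.** *For admissible $x$ and every size sequence,*

$$T_n=AD_n+\sum_{i=1}^Be_i\big(Y_{n-1}(q_i)-D_n\big)^+ .\tag{8}$$

*If $x<A$, this equals $xD_n+\sum_ie_iY_n(q_i)$.*

*Proof:* Let $x<A$ and $g_i=xS_{i-1}$. By (1) and (2), $d_n$ is the maximum of (6) plus $(x-a_1)S_{i-1}$ over $i\le j_1\le\dots\le j_{N-1}\le n$. Since $x\ge a_1$, we may take $i=j_1$. This replaces $a_2$ by $A_2-x$ in the term $k=1$ of (6), which is exactly the effect of raising $Q_1$. Lemma 1 gives

$$d_n=a_NS_n+\sum_ie_iu_D(q_i).$$

Induction on (7) shows that $u_D(q)=Y_n(q)+(1-q)S_n$. The envelope has total width $\sum_ie_i=A-a_N$ and total rise $\sum_ie_iq_i=A-x$. Hence $d_n=xS_n+\sum_ie_iY_n(q_i)$. Subtracting $g_n$ and using (7) proves both forms. ∎

The waiting time in the whole line is thus a weighted sum of two-stage waiting times, all driven by the same sizes. Their dependence does not affect the ToI.

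**Proposition 4.** *For admissible $x$ and i.i.d. sizes with mean one and finite variance,*

$$\bar\Delta=\frac x2\,\mathbb E[D^2]+A+\sum_{i=1}^Be_iH(q_i),\tag{9}$$

*where $H(q)=\mathbb E[D_{n-1}(Y_{n-1}(q)-D_n)^+]$ in steady state depends on the size law but not on the line. For exponential sizes,*

$$H(q)=\frac{(1-q)^2}{q}+\frac{(2q-1)\,(m(q)-q)}{q^3},\qquad m(q)=(1-q)\sum_{k\ge1}\frac{q^k}{1-q^k}.\tag{10}$$

*Proof:* The stationary solution of (7) is

$$Y_n(q)=\sup_{j\ge0}\big[qD_{n-j}-(1-q)(D_{n-j+1}+\dots+D_n)\big].\tag{11}$$

The supremum is attained almost surely, by the law of large numbers. Its mean is at most $\sum_{j\ge0}\mathbb E(D'-(1-q)S_j)^+$, where $D'$ is an independent size. This is finite, because the renewal function grows at most linearly and $\mathbb E[D^2]<\infty$.

Substituting $X_n=xD_{n-1}$ and (8) into (3) gives (9). The evaluation (10) is part of the next lemma. ∎

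**Lemma 2.** *For exponential sizes, let $c_k=(1-q)q^k/(1-q^k)$. In steady state,*

$$L_q(s):=\mathbb Ee^{-sY_n(q)}=\prod_{k\ge1}\frac1{1+c_ks},\qquad L_q(1+qs)=(1-q)(1+qs)L_q(s).\tag{12}$$

*Moreover $\mathbb EY_n(q)=m(q)$, $\ \mathbb E[D_nY_n(q)]=m(q)/q-1+q$, and (10) holds.*

The stationary law of (7) goes back to [13], [14]. Appendix B gives a complete proof.

**Zero-wait Task Generation:** Setting $x=a_1$ in (9) covers every line whose first stage is strictly the slowest. For the two-stage system of [1], it gives the following.

**Corollary 1.** *With exponential sizes, transmission rate $\mu_t$ and computation rate $\mu_c>\mu_t$, the zero-wait ToI is*

$$\bar\Delta^*=\frac2{\mu_t}+\frac1{\mu_c}+\frac1{\mu_t}H\!\left(\frac{\mu_t}{\mu_c}\right).$$

The decomposition also applies when each task carries the data sensed since the previous task.

**Corollary 2.** *Let generation be Poisson with mean interval $x>a_*$, and let $D_n=X_n/x$. If $(e_i,q_i)$ are the envelope edges of the extended line $(x,a_1,\dots,a_N)$, then*

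$$\bar\Delta=x+\sum_ie_i\big(m(q_i)/q_i-1+q_i\big).$$

*Proof:* The tasks enter the line as they would leave an extra first stage operated under zero-wait. Proposition 3 gives $T_n=\sum_ie_iY_n(q_i)$. Now use (3) and Lemma 2. ∎

### B. Process-related Timeliness of Information Analysis

The process-related ToI is nonlinear in $T_n$, so it needs the joint law of $\mathbf Y_n=(Y_n(q_i))_{i=1}^B$. This law is tractable because the coordinates of $\mathbf Y_n$ are always ordered.

For $z\ge0$ and $\mathbf s\in\mathbb R^B$, put

$$\beta_k=1+z+\mathbf s\cdot\mathbf q-\sum_{i>k}s_i\quad(0\le k\le B),$$

$$\mathbf s^{(0)}=\mathbf s,\qquad \mathbf s^{(k)}=(0,\dots,0,\beta_k,s_{k+1},\dots,s_B)\quad(1\le k\le B).$$

Define the operators

$$\mathcal R_zF(\mathbf s)=\sum_{k=0}^{B-1}\frac{F(\mathbf s^{(k)})-F(\mathbf s^{(k+1)})}{\beta_k},\qquad 
\mathcal K_zF(\mathbf s)=\mathcal R_zF(\mathbf s)+\frac{F(\mathbf s^{(B)})}{\beta_B}.$$

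If $\beta_k=0$ for some $k<B$, then $\mathbf s^{(k)}=\mathbf s^{(k+1)}$, and that quotient is taken by continuity.

**Proposition 5.** *Let the sizes be exponential and let $x<A$ be admissible. With $z=\kappa x$,*

$$\bar V=\sigma^2-\frac{\sigma^2}{z}\big(\mathcal K_zL-\mathcal K_z^2L\big)(\kappa\mathbf e),\qquad L=\sum_{j\ge0}\mathcal R_0^{\,j}\Psi,\tag{13}$$

*where $\Psi(\mathbf s)=(1-q_B)\,L_{q_B}(\mathbf s\cdot\mathbf q/q_B)$. Keeping only the terms $j<J$ changes $\bar V$ by at most $\sigma^2q_B^J/z$.*

*Proof:* *1) Domain.* Let $\mathcal Y$ be the set of vectors reachable from zero by finitely many steps of (7). Every $\mathbf y\in\mathcal Y$ satisfies $0\le y_1\le\dots\le y_B$. By (11), the stationary vector lies in $\mathcal Y$ almost surely.

Let $\mathcal C=\{\mathbf s:\mathbf s\cdot\mathbf y\ge0\text{ for all }\mathbf y\in\mathcal Y\}$, which contains $\kappa\mathbf e$. If $\mathbf y^+$ is the successor of $\mathbf y$ after a task of size $y_k$, then

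$$\mathbf s^{(k)}\cdot\mathbf y=(1+z)y_k+\mathbf s\cdot\mathbf y^+ .$$

Hence $\mathbf s\in\mathcal C$ implies $\mathbf s^{(k)}\in\mathcal C$. Also $\beta_B\ge1$ on $\mathcal C$, since $\mathbf q\in\mathcal Y$. By (12), $\mathbf Y_n$ has an exponential moment, so all transforms below are analytic near $\mathcal C$.

*2) One step.* Condition on $\mathbf Y_{n-1}=\mathbf y$, and put $y_0=0$. For $D_n=w\in[y_k,y_{k+1}]$, the product of $e^{-zD_n-\mathbf s\cdot\mathbf Y_n}$ and the density $e^{-w}$ is

$$\exp\Big(-\beta_kw-\sum_{i>k}s_iy_i\Big).$$

Its values at the two endpoints are $e^{-\mathbf s^{(k)}\cdot\mathbf y}$ and $e^{-\mathbf s^{(k+1)}\cdot\mathbf y}$. Its integral over the interval is their difference divided by $\beta_k$. The remaining interval $[y_B,\infty)$ contributes $e^{-\mathbf s^{(B)}\cdot\mathbf y}/\beta_B$.

Suppose that $F(\mathbf s)=\mathbb E[We^{-\mathbf s\cdot\mathbf Y_{n-1}}]$, where $W\in[0,1]$ depends only on the sizes before task $n$. We have shown that

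$$\mathcal K_zF(\mathbf s)=\mathbb E\big[We^{-zD_n-\mathbf s\cdot\mathbf Y_n}\big].$$

Likewise, $\mathcal R_zF$ is the same expectation restricted to $D_n<Y_{n-1}(q_B)$. By (8), this is the event that task $n$ waits.

*3) Stationary law.* Let $L(\mathbf s)=\mathbb Ee^{-\mathbf s\cdot\mathbf Y_n}$. Stationarity gives $L=\mathcal K_0L$. The last term of $\mathcal K_0L$ is $L_{q_B}(\beta_B)/\beta_B$, which equals $\Psi$ by (12). Therefore

$$L=\sum_{j<J}\mathcal R_0^{\,j}\Psi+\mathcal R_0^{\,J}L .$$

The remainder is the transform of $\mathbf Y_n$ restricted to the event that the last $J$ tasks all wait. That event depends only on the chain $Y(q_B)$. For this single chain, $\Psi=(1-q_B)L_{q_B}$, so $\mathcal R_0L_{q_B}=q_BL_{q_B}$. The event thus has probability exactly $q_B^J$, and the series converges to $L$.

*4) Timeliness.* By Proposition 3, $\kappa T_n=zD_n+\kappa\mathbf e\cdot\mathbf Y_n$, and $\kappa X_n=zD_{n-1}$. By step 2, the two expectations in the formula for $\bar V$ in (3) are $\mathcal K_zL(\kappa\mathbf e)$ and $\mathcal K_z^2L(\kappa\mathbf e)$. The remainder contributes a number in $[0,q_B^J]$ to each, which proves the error bound. ∎

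No series is needed when computation is the bottleneck.

**Corollary 3.** *In Proposition 5, suppose that $N=2$ or $a_N=a_*$. Then $B=1$, $e_1=A-a_N$, $q_1=(A-x)/(A-a_N)$, and $L$ in (13) is the product $L_{q_1}$.*

*Proof:* The shear $(\xi,\eta)\mapsto(\xi,\eta-\xi)$ preserves envelopes and sends $Q_k$ to $(A_{k-1},a_k)$. In either case, no point lies above the chord from $(0,x)$ to $(A_{N-1},a_N)$. ∎

### C. Numerical Results and Analysis

With independent exponential service times, Corollary 1 holds with $H$ replaced by $H_{\rm ind}(q)=q^2(1-q+2q^2)/(1-q^2)$ [4]. The table evaluates both formulas.

| $q=\mu_t/\mu_c$ | 0.2 | 0.5 | 0.9 | 0.99 |
|---|---|---|---|---|
| $H(q)$ | 0.096 | 0.500 | 1.996 | 4.206 |
| $H_{\rm ind}(q)$ | 0.037 | 0.333 | 7.333 | 97.03 |

Independence understates the age at light load and greatly overstates it at heavy load. The classical expansion of the Lambert series gives $m(q)=\ln\frac1{1-q}+\gamma+o(1)$ as $q\uparrow1$, where $\gamma$ is Euler's constant. The zero-wait age therefore grows only logarithmically as $\mu_t$ approaches $\mu_c$. A task that loads the processor heavily also holds the link for a long time, which gives the processor time to empty.

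Longer lines are equally easy to evaluate. Under zero-wait, the line $(4,2,\tfrac12)$ has edges $(e,q)=(2,\tfrac14)$ and $(4,\tfrac12)$. Its ToI is $4+6.5+2H(\tfrac14)+4H(\tfrac12)\approx12.79$.

## V. Timeliness of Information under Independent Poisson Generation

We now take exponential sizes and generation times independent of them, as in [1]. By Proposition 3 and Lemma 2, the mean delay of the *paced* system is

$$\tau(x)=A+\sum_ie_i\big(m(q_i)-q_i\big).\tag{14}$$

This quantity also governs the present system, wherever the bottleneck lies.

**Proposition 6.** *Assume exponential sizes, independent Poisson generation and $\rho=\lambda a_*<1$. Put $\tau=\tau(1/\lambda)$ and $\Omega=1/(\lambda(1-\rho))$. Then*

$$\max(\tau,\ \Omega-a_*)\ \le\ \bar\Delta\ \le\ \tau+\Omega+2\sqrt{2A\Omega}.\tag{15}$$

*Consequently, for every line and every such load,*

$$\frac37\le\frac{\bar\Delta}{\tau+\Omega}\le1+\sqrt2 .$$

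*This ratio tends to one whenever $\Omega/\tau$ tends to $0$ or to $\infty$.*

*Proof:* In steady state,

$$T_n=\sup_{j\ge0}\big[G(D_{n-j},\dots,D_n)-(X_{n-j+1}+\dots+X_n)\big].\tag{16}$$

*1) Age and delay.* With the other variables fixed, $T_n$ is nonincreasing in $X_n$ and $T_n+X_n$ is nondecreasing. Chebyshev's association inequality and (3) give

$$\mathbb ET_n\le\bar\Delta\le\mathbb ET_n+1/\lambda .$$

*2) Lower bounds.* Truncate (16) at $j\le J$. As a function of one pair $(D_l,X_{l+1})$ with $l<n$, it has the form $\max(C,\phi(D_l)-X_{l+1})$ with $\phi$ nondecreasing. This function is submodular.

Among all couplings of two given marginals, the comonotone coupling minimizes the expectation of a continuous submodular function of linear growth [20]. Here that coupling is $X_{l+1}=D_l/\lambda$, which is pacing. Changing the pairs one at a time and letting $J\to\infty$ gives $\mathbb ET_n\ge\tau$. Müller [21] uses this comparison for a single queue.

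Next, deleting all stages except a slowest one can only advance deliveries. Hence $\bar\Delta$ is at least the M/M/1 age [2], which is

$$a_*\Big(1+\frac1\rho+\frac{\rho^2}{1-\rho}\Big)=\Omega-\rho a_*\ \ge\ \Omega-a_* .$$

*3) Upper bound.* Fix $a_*<x<1/\lambda$. Adding and subtracting $x\sum_{l=1}^jD_{n-l}$ in (16) gives

$$T_n\le\sup_j\Big[G(D_{n-j},\dots,D_n)-x\sum_{l=1}^jD_{n-l}\Big]+\sup_j\sum_{l=1}^j\big(xD_{n-l}-X_{n-l+1}\big).$$

The first term is the paced delay. The second is an M/M/1 waiting time with mean $\lambda x^2/(1-\lambda x)$. By step 1,

$$\bar\Delta\le\tau(x)+\frac1\lambda+\frac{\lambda x^2}{1-\lambda x}\le\tau(x)+\frac1{\lambda(1-\lambda x)} .$$

**Lemma 3.** *For $a_*<x<x_0$, we have $\tau(x)\le\tau(x_0)+2A\ln\dfrac{x_0-a_*}{x-a_*}$.*

The proof is in Appendix C. Take $x_0=1/\lambda$, and choose $x$ so that $(x_0-a_*)/(x-a_*)=1+w$ with $w>0$. Then

$$\bar\Delta\le\tau+2Aw+\Omega(1+1/w).$$

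The choice $w=\sqrt{\Omega/(2A)}$ proves (15). The remaining claims follow from $a_*\le A\le\tau$, from $a_*=\rho(1-\rho)\Omega\le\Omega/4$, and from $2\sqrt{A\Omega}\le A+\Omega$. ∎

For $N$ equal stages at a fixed load, (15) gives $\bar\Delta=Na_1\big[\ln\frac{N\rho}{1-\rho}+\gamma+o(1)\big]$ as $N\to\infty$. This agrees with the known order of the delay [11], [12]. Formula (14) shows how that growth changes for any other profile of speeds.

## VI. An Illustrative Case Study

### A. Problem Formulation

Device $j$ has its own line, with mean stage times $a_{j,k}$ and single-task latency $A^{(j)}=\sum_ka_{j,k}$. Its share of resource $k$ is $w_{j,k}/a_{j,k}$, where the constant $w_{j,k}>0$ accounts for its mean task size, channel quality and cycles per bit. Following [1], we consider

$$\textbf{(P1)}\qquad\min_{a,\,x}\ \max_j\bar\Delta_j\quad\text{subject to}\quad\sum_j\frac{w_{j,k}}{a_{j,k}}\le1\ \text{ for all }k,$$

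with paced generation and admissible $x_j$.

The delay is a supremum of linear functions of $(x,a)$, and $\bar\Delta=\frac x2\mathbb E[D^2]+\mathbb E[D_{n-1}T_n]$. Thus (P1) is jointly convex in these variables for every size law of finite variance. This is the standard sample-path argument of [22].

### B. Separate Design Is Nearly Optimal

**Proposition 7.** *For exponential sizes, every line satisfies*

$$1.88A\le\inf_{x\text{ admissible}}\bar\Delta\le2A .$$

*Hence minimizing $\max_jA^{(j)}$ and setting $x_j=A^{(j)}$ comes within 6.4% of the optimal value of (P1).*

*Proof:* For $x\ge A$, (9) gives $\bar\Delta=x+A$. This is at least $2A$, with equality at $x=A$.

Let $x<A$. By (11), $H$ is convex on $[0,1)$ with $H(0)=0$. Apply Jensen's inequality with weights $e_i$ at the slopes $q_i$ and weight $a_N$ at slope zero. The total weight is $A$ and the mean slope is $q=1-x/A$. Therefore

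$$\bar\Delta\ge Af(q),\qquad f(q)=2-q+H(q).$$

Formula (10) gives $f(0.2)=1.8960$, $f(0.25)=1.8937$ and $f(0.3)=1.8992$, each within $10^{-4}$. By convexity, $f$ attains its minimum in $[0.2,0.3]$. On this interval,

$$f\ge f(0.25)-\max\{f(0.2)-f(0.25),\ f(0.3)-f(0.25)\}>1.88 .$$

The statement about (P1) follows from $2/1.88<1.064$. ∎

With exponential sizes and the best pacing rate, timeliness is therefore determined to within a few percent by the sum of the stage times, regardless of the position or severity of the bottleneck.

## VII. Conclusion

When tasks keep their size, a line of FCFS stages is described completely by one convex polygon, and its delivery times are given by mixed areas. Under paced generation, the delay decomposes into two-stage delays. For exponential sizes, this gives both measures of timeliness exactly, for any number of stages and any speeds. It also determines the age under independent Poisson generation within a universal factor. We have not obtained an exact formula in that last case, and we have not treated a fog server fed by several separate links.

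## Appendix A: Proof of Lemma 1

The argument is the pooling of adjacent violators familiar from isotonic regression [19]. Let $\epsilon_k\ge0$ be the vertical distance from the $k$th point to the envelope, so that $\epsilon_1=\epsilon_N=0$. Let $\theta_k$ be the slope of the envelope over $[\xi_k,\xi_{k+1}]$. Then $\theta_k$ is nonincreasing, and

$$\eta_{k+1}-\eta_k=\theta_k(\xi_{k+1}-\xi_k)+\epsilon_k-\epsilon_{k+1}.$$

After summation by parts, the sum to be maximized is

$$\sum_{k=1}^{N-1}(\xi_{k+1}-\xi_k)\big(S_{j_k}-\theta_kS_{j_k-1}\big)-\sum_{k=2}^{N-1}\epsilon_k\big(S_{j_k-1}-S_{j_{k-1}-1}\big).$$

The first sum is at most $\sum_ie_iu_D(q_i)$, and the second is nonnegative. This proves the upper bound.

For equality, let $j_k$ be the largest maximizer of $S_j-\theta_kS_{j-1}$. Lowering $\theta$ adds a nondecreasing function of $j$, so $j_k$ is nondecreasing in $k$. If $\epsilon_k>0$, then $\theta_{k-1}=\theta_k$ and hence $j_{k-1}=j_k$. The second sum therefore vanishes, while the first attains its bound. ∎

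## Appendix B: Proof of Lemma 2

Write $L=L_q$ and $\eta=1+z+qs$. Integrating over $D_n$ in (7) gives

$$\mathbb Ee^{-zD_n-sY_n}=\frac{L(s)-sL(\eta)/\eta}{\eta-s}.\tag{17}$$

At $z=0$ the left side is $L(s)$, which yields the functional equation in (12). The product in (12) satisfies the same equation, because $c_1=q$ and

$$1+c_k(1+qs)=\frac{1-q^{k+1}}{1-q^k}\,(1+c_{k+1}s).$$

The ratio of the two solutions is continuous on $[0,\infty)$ and invariant under the contraction $s\mapsto1+qs$. It is therefore constant, and it equals one at $s=0$. This proves (12), and $\mathbb EY_n=\sum_kc_k=m$.

By (12), $L(\eta)/\eta=(1-q)L(s+z/q)$. Substituting this into (17) and differentiating at $z=0$ gives

$$M(s):=\mathbb E[D_ne^{-sY_n}]=\frac{L(s)+\frac{1-q}{q}\,sL'(s)}{1-(1-q)s}.$$

Hence $\mathbb E[D_nY_n]=-M'(0)=m/q-1+q$. The functional equation and its derivative at zero give $L(1)=1-q$ and $L'(1)=(1-q)(q-m)/q$. Thus

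$$M(1)=\frac{1-q}{q}-\frac{(1-q)^2(m-q)}{q^3}.$$

Finally, $\mathbb E(y-D)^+=y-1+e^{-y}$, so $H=\mathbb E[D_nY_n]-1+M(1)$. This simplifies to (10). ∎

## Appendix C: Proof of Lemma 3

We have $1/c_k=\sum_{j=1}^kq^{-j}\ge kq^{-(k+1)/2}$ by the arithmetic–geometric mean inequality. Hence

$$c_k'(q)\le kc_k/q\le q^{(k-1)/2},\qquad m'(q)\le\frac1{1-\sqrt q}\le\frac2{1-q}.$$

The function $\tau$ is finite and convex on $(a_*,\infty)$, hence continuous, and it is constant for $x\ge A$. The remaining range splits into finitely many intervals on which the paced envelope has the same vertices apart from the raised one.

On such an interval only the leftmost edge moves. For some $k\ge2$, it has $e_B=A_{k-1}$ and $q_B=(A_k-x)/A_{k-1}$. By (14),

$$-\tau'(x)=m'(q_B)-1\le\frac{2}{1-q_B}=\frac{2A_{k-1}}{x-a_k}\le\frac{2A}{x-a_*}.$$

Integrating from $x$ to $x_0$ proves the lemma. ∎
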